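\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\begin{document}

\title{A short proof of stationarity and ergodicity for bivariate random coefficient integer-valued autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given that the bivariate random coefficient integer-valued autoregressive model of Fan and Wang (2024) has a unique strictly stationary solution, and that this solution is ergodic. One step of the model strictly reduces the total variation distance between any two different distributions. Uniqueness is then immediate, and the stationary distribution is the one that is moved least among those obeying a bound on the mean. The proof uses no approximating sequence, coupling or recurrence theory. The limit theorem for the conditional least squares estimator is recovered. Finally, the same argument is applied to a threshold version of the model.
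\end{abstract}

\noindent\textbf{Keywords:} Integer-valued autoregression; random coefficients; strict stationarity; ergodicity; total variation distance

\section{Introduction}

Inference for time series of counts usually begins with a proof that the model has a stationary and ergodic solution. Al-Osh and Alzaid (1987) studied the first-order integer-valued autoregressive (INAR(1)) process. Zheng et al. (2007) allowed its coefficient to be random, and Pedeli and Karlis (2011) gave a bivariate version, the BINAR(1) process. Zhang et al. (2020) built a BINAR(1) process on what is now called the modified negative binomial operator,
\begin{equation}\label{operator}
\alpha\diamond x=\sum_{j=1}^{x+1}G_j,
\end{equation}
where the $G_j$ are independent geometric variables with mean $\alpha$. Fan and Wang (2024) combined this operator with Beta prime coefficients. Their main probabilistic result, Proposition 2.3, says that a unique strictly stationary and ergodic solution exists when each coefficient has second moment below one. Their estimation theory rests on it. The proof is of the type used by Du and Li (1991) and Latour (1997): matrix recursions for the first two moments show that an approximating sequence is Cauchy in $L^2$, and the required properties are then checked for its limit.

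Three other routes to the result are known. Debaly and Truquet (2019) replaced the $L^2$ calculations for multivariate INAR models by a contraction estimate for two trajectories with common noise. Their Theorem 2 covers the present model, and takes the solution from the theorem of Wu and Shao (2004) on backward iterations of random maps. Backward iteration goes back to Loynes (1962) for monotone maps, and Gy\"orfi et al. (2023) treated multitype Galton-Watson processes as such iterations. Secondly, Key (1987), Roitershtein (2007) and Basrak and Kevei (2020) studied branching processes with immigration in a random environment. There the solution is a series over all past immigrants, and uniqueness comes from an extinction criterion or from Markov chain theory. Thirdly, one can classify the states, prove positive recurrence by the criterion of Foster (1953), and apply the theory of positive recurrent chains.

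We give a proof that needs neither a limit of random variables nor any theorem on recurrence. Whatever the current state, all the summands in (\ref{operator}) may vanish, so there is a state that can be reached from everywhere in one step. By the triangle inequality, the transition matrix $\bP$ then brings any two different distributions strictly closer. This gives uniqueness. It also gives existence: if $\pi$ minimizes $\|\nu-\nu\bP\|$ over a compact set preserved by $\bP$, then $\pi=\pi\bP$, since otherwise $\pi\bP$ would do better. A bound on the mean provides the compact set.

The ingredients are classical. The use of a positive column of $\bP$ is due to Markov (see Seneta 2006), and its non-uniform version appears in work on operators that overlap supports (Bartoszek and Brown 1997). The minimization is the usual proof of the fixed point theorem of Edelstein (1962) on a compact space. Basrak and Kevei (2020, Lemma 3) use the same kind of state as an accessible atom to obtain uniqueness. Our ergodicity step is the standard argument with harmonic functions (see Douc et al. 2018, Chapter 5). The contribution of this paper is to combine these ideas into a complete elementary proof. The stationarity conditions themselves can also be obtained from the general theories above.

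The rest of the paper has four sections. Section \ref{SEC2} describes the model and states the main result. Section \ref{SEC3} treats conditional least squares estimation, Section \ref{SEC4} treats the threshold model, and Section \ref{SEC5} sums up. All proofs are in the Appendix.

\section{Stationarity and ergodicity of the random coefficient BINAR(1) process}\label{SEC2}

The BRCMNBINAR(1) process of Fan and Wang (2024) takes values in $\mathbb{N}_0^2$ and satisfies
\begin{equation}\label{model}
\bX_t=\bA_t\diamond\bX_{t-1}+\bZ_t,
\quad\text{that is,}\quad
X_{i,t}=\sum_{j=1}^{X_{i,t-1}+1}G_{i,t,j}+Z_{i,t},\quad i=1,2,
\end{equation}
for $t\geqslant1$, under the following assumptions.
\begin{enumerate}[(i)]
\item $\bA_t=\mathrm{diag}(\alpha_{1,t},\alpha_{2,t})$ has independent diagonal entries. The density of $\alpha_{i,t}$ is $u^{m_i-1}(1+u)^{-m_i-l-1}/B(m_i,l+1)$, $u>0$, where $m_i>0$ and $l>1$. Its mean is $\alpha_i=m_i/l$, and its variance is denoted by $\sigma_{\alpha_i}^2$.

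\item Given $\bA_t$, the counting variables $G_{i,t,j}$ are independent, and $G_{i,t,j}$ takes the value $k\in\mathbb{N}_0$ with probability $\alpha_{i,t}^k/(1+\alpha_{i,t})^{k+1}$.

\item The innovation $\bZ_t\in\mathbb{N}_0^2$ is independent of the coefficients and counting variables. It has mass function $f_{\bZ}$. Its components may be dependent, and have means $\mu_1,\mu_2$ and finite variances.

\item The noise $\xi_t=(\bA_t,\{G_{i,t,j}\}_{i,j},\bZ_t)$ has the same law for all $t$, and is independent of the history of the process and the noise before time $t$.
\end{enumerate}

By (iv), every solution is a Markov chain with transition probabilities $p(\bx,\by)=P(\bA_1\diamond\bx+\bZ_1=\by)$. The first proposition lists the only two facts about them that the main proof uses.

\begin{proposition}\label{prop1}
For model (\ref{model}) and every $\bx\in\mathbb{N}_0^2$,
\begin{enumerate}[(i)]
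\item $p(\bx,\bz)>0$ whenever $f_{\bZ}(\bz)>0$;
\item $E(X_{i,t}\mid\bX_{t-1}=\bx)=\alpha_i(x_i+1)+\mu_i$, $i=1,2$.
\end{enumerate}
\end{proposition}

The next proposition shows that two facts of this kind are enough. For $\bx\in\mathbb{N}_0^K$ and $s>0$, write $|\bx|_s=x_1^s+\dots+x_K^s$. The main result needs only $K=2$ and $s=1$, but the proof is the same for all values.

\begin{proposition}\label{prop2}
Let $\bP=(p(\bx,\by))$ be a transition matrix on $\mathbb{N}_0^K$. Suppose that there are a state $\bz$ and constants $s>0$, $0\leqslant a<1$ and $0\leqslant b<\infty$ such that, for all $\bx$,
\begin{gather}
p(\bx,\bz)>0,\tag{C1}\\
\sum_{\by}p(\bx,\by)|\by|_s\leqslant a|\bx|_s+b.\tag{C2}
\end{gather}
Then $\bP$ has exactly one invariant distribution $\pi$. The chain started from $\pi$ is strictly stationary and ergodic, and $E|\bX_t|_s\leqslant b/(1-a)$.
\end{proposition}

Together they give the main result, which contains Proposition 2.3 of Fan and Wang (2024).

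\begin{proposition}\label{prop3}
Let $\alpha_i<1$ for $i=1,2$, as is the case when $0<\alpha_i^2+\sigma_{\alpha_i}^2<1$. Then (\ref{model}) has a strictly stationary and ergodic solution, and every strictly stationary solution has the same law as this one.
\end{proposition}

\begin{remark}
No moment condition is placed on the competing solution. The chain need not be irreducible, and $f_{\bZ}(\bm0)$ may be zero. Note also that $p(\bx,\bz)\to0$ as $|\bx|_1\to\infty$, so (C1) gives no uniform bound of Doeblin type. Compactness makes up for this.
\end{remark}

On a one-sided time axis, uniqueness can hold only in law, since $\bX_0$ may be any vector with law $\pi$ that is independent of the noise. The construction of Fan and Wang also yields finite second moments and represents the solution through the noise of the infinite past. The following supplement recovers both properties and gives almost sure uniqueness on $\mathbb{Z}$. It is not used in the proof of Proposition \ref{prop3}.

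\begin{proposition}\label{prop4}
Let $\alpha_i<1$ for $i=1,2$.
\begin{enumerate}[(i)]
\item If $\alpha_i^2+\sigma_{\alpha_i}^2<1$ for $i=1,2$, the stationary solution has finite second moments.
\item The stationary solution extends to $t\in\mathbb{Z}$. Every strictly stationary solution on $\mathbb{Z}$ is almost surely given by one and the same function of $(\xi_t,\xi_{t-1},\dots)$. In particular, two such solutions with the same noise agree almost surely.
\end{enumerate}
\end{proposition}

\section{Parameter estimation}\label{SEC3}

Let $\bX_1,\dots,\bX_n$ be observations of the stationary process of Proposition \ref{prop3}, with $l$ known, and let $\bm\gamma=(m_1,m_2,\mu_1,\mu_2)^T$. Proposition \ref{prop1}(ii) reads $E(\bX_t\mid\bX_{t-1})=\bJ_t\bm\gamma$, where
\[
\bJ_t=\begin{pmatrix}(X_{1,t-1}+1)/l&0&1&0\\0&(X_{2,t-1}+1)/l&0&1\end{pmatrix}.
\]
Put $\bu_t=\bX_t-\bJ_t\bm\gamma$. The conditional least squares estimator $\hat{\bm\gamma}$ minimizes $\sum_{t=2}^n\bu_t^T\bu_t$ as a function of $\bm\gamma$. Once ergodicity is known, Theorem 3.1 of Fan and Wang (2024) follows by the usual argument for linear regression. The martingale step below is the same as theirs.

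\begin{theorem}\label{thm1}
If $EX_{i,t}^4<\infty$ for $i=1,2$, then $\hat{\bm\gamma}\to\bm\gamma$ almost surely, and
\[
\sqrt{n-1}\,(\hat{\bm\gamma}-\bm\gamma)\longrightarrow N(\bm0,\bm V_1^{-1}\bm W_1\bm V_1^{-1})
\]
in distribution, where $\bm V_1=E(\bJ_t^T\bJ_t)$ and $\bm W_1=E(\bJ_t^T\bu_t\bu_t^T\bJ_t)$.
\end{theorem}

\section{Extension to a threshold model}\label{SEC4}

Fan and Wang (2024, Section 7) also proposed the model
\begin{equation}\label{threshold}
\bX_t=(\bA_t\diamond\bX_{t-1})I\{R_t\leqslant r\}+(\bm B_t\diamond\bX_{t-1})I\{R_t>r\}+\bZ_t
\end{equation}
on $\mathbb{N}_0^K$, and left its stationarity and ergodicity open. The matrices $\bA_t$ and $\bm B_t$ are diagonal. Their $j$th entries have the Beta prime density of Section \ref{SEC2}, with $m_{1,j}$ and $m_{2,j}$ in place of $m_i$. Coefficients and counting variables are drawn afresh at each step. We take $R_t$ to be a fixed function of $\bX_{t-1}$. Given the past, $\bZ_t$ is independent of the current coefficients and counting variables, and has mass function $f(\cdot\mid\bX_{t-1})$.

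A change of regime can destroy both the monotonicity of the recursion and its contraction in mean. Proposition \ref{prop2} uses neither property.

\begin{proposition}\label{prop5}
Suppose that $m_{i,j}<l+1$ for all $i,j$. Suppose also that there are a state $\bz$ and a constant $M$ with $f(\bz\mid\bx)>0$ and $E(Z_{j,t}\mid\bX_{t-1}=\bx)\leqslant M$ for all $\bx$ and $j$. Then (\ref{threshold}) has a strictly stationary solution, which is unique in law and ergodic.
\end{proposition}

This covers independent and identically distributed innovations with finite mean. With two equal regimes, it extends Proposition \ref{prop3} from $m_i<l$ to $m_i<l+1$. It also covers conditionally independent negative binomial innovations with the means $\exp(\bX_{t-1}^T\bm\zeta_j)$ suggested by Fan and Wang, provided that no entry of any $\bm\zeta_j$ is positive. We make no claim when some entry is positive.

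\section{Conclusions}\label{SEC5}

The stationarity and ergodicity of the BRCMNBINAR(1) process follow from its conditional mean and from one positive column of its transition matrix. A single strict triangle inequality gives both existence and uniqueness. The second moment condition of Fan and Wang is needed only for finite variances. Unlike the contraction method, the argument gives no rate of convergence to stationarity, but it applies without change when the model has several regimes.

\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{prop1}.}

The chain moves from $\bx$ to $\bz$ if $\bZ_t=\bz$ and all the counting variables in (\ref{model}) vanish. Hence
\[
p(\bx,\bz)\geqslant f_{\bZ}(\bz)\,E\prod_{i=1}^2(1+\alpha_{i,t})^{-(x_i+1)}>0.
\]
Part (ii) holds because $EG_{i,t,j}=E\alpha_{i,t}=\alpha_i$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop2}.}

Regard distributions as row vectors in $\ell^1$, with norm $\|\nu\|=\sum_{\bx}|\nu(\bx)|$. If $\nu\neq\nu'$ are distributions, then $d=\nu-\nu'$ takes both signs, and so
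\begin{equation}\label{key}
\|\nu\bP-\nu'\bP\|
=\sum_{\by}\Big|\sum_{\bx}d(\bx)p(\bx,\by)\Big|
<\sum_{\by}\sum_{\bx}|d(\bx)|\,p(\bx,\by)
=\|\nu-\nu'\|.
\end{equation}
Indeed, all the sums are finite, and by (C1) the triangle inequality is strict in the term $\by=\bz$.

\medskip
(A1) Existence.

Let $c=b/(1-a)$, and let $\mathcal M$ be the set of distributions $\nu$ with $\sum_{\bx}\nu(\bx)|\bx|_s\leqslant c$. It contains the point mass at $\bm0$. By (C2) and $ac+b=c$, it is mapped into itself by $\bP$. It is compact in $\ell^1$, because it is closed by Fatou's lemma and, for every $R>0$, its members have mass at most $c/R$ outside the finite set $\{\bx:|\bx|_s\leqslant R\}$.

Let $\pi$ minimize the continuous function $\nu\mapsto\|\nu-\nu\bP\|$ on $\mathcal M$. If $\pi\neq\pi\bP$, then (\ref{key}) gives $\|\pi\bP-\pi\bP^2\|<\|\pi-\pi\bP\|$. This contradicts minimality, since $\pi\bP\in\mathcal M$. Thus $\pi=\pi\bP$, and $\pi\in\mathcal M$ is the stated moment bound.

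\medskip
(A2) Uniqueness and strict stationarity.

Two different invariant distributions would violate (\ref{key}). The law of a chain with transition matrix $\bP$ is determined by its initial distribution, and the chain is strictly stationary exactly when that distribution is invariant.

\medskip
(A3) Ergodicity.

Start the chain from $\pi$. Let $D$ be a shift-invariant event on the path space, and let $h(\bx)$ be its probability for the chain started at $\bx$. Invariance and the Markov property give $P(D\mid\bX_0,\dots,\bX_n)=h(\bX_n)$ for all $n$. In particular $E(h(\bX_1)\mid\bX_0)=h(\bX_0)$, so that
\[
\sum_{\bx,\by}\pi(\bx)p(\bx,\by)\big(h(\by)-h(\bx)\big)^2=E[h(\bX_1)^2]-E[h(\bX_0)^2]=0.
\]
By (C1), the terms with $\by=\bz$ force $h(\bx)=h(\bz)$ whenever $\pi(\bx)>0$. Hence $P(D\mid\bX_0,\dots,\bX_n)$ is almost surely constant. So $D$ is independent of $(\bX_0,\dots,\bX_n)$ for every $n$, therefore of the whole path, and therefore of itself. Thus $P(D)\in\{0,1\}$. \qed

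\bigskip
\noindent\textbf{Proof of Proposition \ref{prop3}.}

By Proposition \ref{prop1}, (C1) holds for any $\bz$ with $f_{\bZ}(\bz)>0$, and (C2) holds with $s=1$, $a=\max(\alpha_1,\alpha_2)$ and $b=\alpha_1+\alpha_2+\mu_1+\mu_2$. Apply Proposition \ref{prop2}, and run (\ref{model}) from a vector $\bX_0$ with law $\pi$ that is independent of the noise. \qed

\bigskip
This completes the proof of the main result. The remaining proofs concern the supplements.

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop4}.}

(i) Put $\rho_i=\alpha_i^2+\sigma_{\alpha_i}^2$. Given $\bA_t$, the variable $G_{i,t,j}$ has mean $\alpha_{i,t}$ and variance $\alpha_{i,t}(1+\alpha_{i,t})$. Therefore
\[
E(X_{i,t}^2\mid\bX_{t-1}=\bx)=\rho_i(x_i+1)^2+(\rho_i+\alpha_i+2\alpha_i\mu_i)(x_i+1)+EZ_{i,t}^2 .
\]
This is a quadratic in $x_i$ with leading coefficient $\rho_i$. So (C2) holds with $s=2$, any $a\in(\max_i\rho_i,1)$ and some finite $b$. Proposition \ref{prop2} gives $E|\bX_t|_2<\infty$.

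(ii) The sequence $(\bX_t,\xi_t)_{t\geqslant1}$ is strictly stationary, so Kolmogorov's extension theorem extends it to $\mathbb{Z}$, with (\ref{model}) and (iv) preserved.

Now take any strictly stationary solution on $\mathbb{Z}$. Let $\bY_0=\bm0$, let $\bY_n$ follow (\ref{model}) with the same noise, and put $q_n=P(\bX_n\neq\bY_n)$. Once the two processes meet they stay together, so $q_n$ decreases to a limit $q$. For a positive integer $R$, let $\varepsilon_R>0$ be the probability that $G_{i,n+1,j}=0$ for $i=1,2$ and all $j\leqslant R+1$. On this event, every state $\bx$ with $|\bx|_1\leqslant R$ is sent to $\bZ_{n+1}$. The laws of $\bX_n$ and $\bY_n$ lie in the set $\mathcal M$ of (A1) with $s=1$, so
\[
q_n-q_{n+1}\geqslant\varepsilon_R\,(q_n-2c/R).
\]
Letting $n\to\infty$ gives $q\leqslant2c/R$ for every $R$, and so $q=0$.

By a shift of time, $q_n$ is also the probability that $\bX_t$ differs from the result of running (\ref{model}) from $\bm0$ at time $t-n$ up to time $t$. Hence $\bX_t$ is the limit in probability of functions of $(\xi_t,\dots,\xi_{t-n+1})$ that do not depend on the solution chosen. \qed

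\bigskip
\noindent\textbf{Proof of Theorem \ref{thm1}.}

The variable $X_{i,t}\geqslant G_{i,t,1}$ is unbounded, hence not constant. So $\bJ_t\bm v=\bm0$ almost surely only for $\bm v=\bm0$, and $\bm V_1$ is positive definite. By the ergodic theorem, $(n-1)^{-1}\sum_{t=2}^n\bJ_t^T\bJ_t\to\bm V_1$ almost surely. For all large $n$, the normal equations then give
\[
\hat{\bm\gamma}-\bm\gamma=\Big(\frac1{n-1}\sum_{t=2}^n\bJ_t^T\bJ_t\Big)^{-1}\frac1{n-1}\sum_{t=2}^n\bJ_t^T\bu_t .
\]
The vectors $\bJ_t^T\bu_t$ are stationary ergodic martingale differences. Their entries are polynomials of degree at most two in $(\bX_{t-1},\bX_t)$, so they are square integrable. Their average tends to $\bm0$ almost surely, which proves consistency.

We use the theorem of Billingsley (1961): if $\{\eta_t\}$ are stationary ergodic martingale differences with $E\eta_t^2<\infty$, then $n^{-1/2}\sum_{t=1}^n\eta_t$ converges in distribution to $N(0,E\eta_t^2)$. Apply it to $\eta_t=\bm v^T\bJ_t^T\bu_t$ for each $\bm v\in\mathbb{R}^4$. By the Cram\'er-Wold device, $(n-1)^{-1/2}\sum_{t=2}^n\bJ_t^T\bu_t$ converges in distribution to $N(\bm0,\bm W_1)$. Slutsky's lemma finishes the proof. \qed

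\bigskip
\noindent\textbf{Proof of Proposition \ref{prop5}.}

Condition (C1) holds as in Proposition \ref{prop1}(i). Choose $s\in(0,1]$ smaller than every $l+1-m_{i,j}$. A coefficient $\delta$ with parameter $m$ satisfies
\[
E\delta^{\,l+1-m}=B(l+1,m)/B(m,l+1)=1,
\]
so $E\delta^s<1$ by the strict form of Jensen's inequality. Let $a<1$ be the largest of these $2K$ moments of order $s$. The function $u\mapsto u^s$ is subadditive and concave. Applying Jensen's inequality conditionally on the coefficient, we get in either regime
\[
E(X_{j,t}^s\mid\bX_{t-1}=\bx)\leqslant a(x_j+1)^s+M^s\leqslant a x_j^s+a+M^s .
\]
Summing over $j$ gives (C2), and Proposition \ref{prop2} applies. \qed

\begin{thebibliography}{99}

\bibitem{AlOsh1987}
Al-Osh, M. A., and A. A. Alzaid. 1987. First-order integer-valued autoregressive (INAR(1)) process. \textit{Journal of Time Series Analysis} 8(3):261-275.

\bibitem{Bartoszek1997}
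Bartoszek, W., and T. Brown. 1997. On Frobenius-Perron operators which overlap supports. \textit{Bulletin of the Polish Academy of Sciences, Mathematics} 45:17-24.

\bibitem{Basrak2020}
Basrak, B., and P. Kevei. 2020. Limit theorems for branching processes with immigration in a random environment. arXiv:2002.00634.

\bibitem{Billingsley1961}
Billingsley, P. 1961. The Lindeberg-L\'evy theorem for martingales. \textit{Proceedings of the American Mathematical Society} 12(5):788-792.

\bibitem{Debaly2019}
Debaly, Z. M., and L. Truquet. 2019. Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.

\bibitem{Douc2018}
Douc, R., E. Moulines, P. Priouret, and P. Soulier. 2018. \textit{Markov Chains}. Cham: Springer.

\bibitem{Du1991}
Du, J.-G., and Y. Li. 1991. The integer-valued autoregressive (INAR($p$)) model. \textit{Journal of Time Series Analysis} 12(2):129-142.

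\bibitem{Edelstein1962}
Edelstein, M. 1962. On fixed and periodic points under contractive mappings. \textit{Journal of the London Mathematical Society} 37:74-79.

\bibitem{Fan2024}
Fan, Y., and D. Wang. 2024. Bivariate first-order random coefficient integer-valued autoregressive processes based on modified negative binomial operator. arXiv:2404.17843.

\bibitem{Foster1953}
Foster, F. G. 1953. On the stochastic matrices associated with certain queuing processes. \textit{The Annals of Mathematical Statistics} 24(3):355-360.

\bibitem{Gyorfi2023}
Gy\"orfi, L., A. Lovas, and M. R\'asonyi. 2023. On the strong stability of ergodic iterations. arXiv:2304.04657.

\bibitem{Key1987}
Key, E. S. 1987. Limiting distributions and regeneration times for multitype branching processes with immigration in a random environment. \textit{The Annals of Probability} 15(1):344-353.

\bibitem{Latour1997}
Latour, A. 1997. The multivariate GINAR($p$) process. \textit{Advances in Applied Probability} 29(1):228-248.

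\bibitem{Loynes1962}
Loynes, R. M. 1962. The stability of a queue with non-independent inter-arrival and service times. \textit{Proceedings of the Cambridge Philosophical Society} 58(3):497-520.

\bibitem{Pedeli2011}
Pedeli, X., and D. Karlis. 2011. A bivariate INAR(1) process with application. \textit{Statistical Modelling} 11(4):325-349.

\bibitem{Roitershtein2007}
Roitershtein, A. 2007. A note on multitype branching processes with immigration in a random environment. \textit{The Annals of Probability} 35(4):1573-1592.

\bibitem{Seneta2006}
Seneta, E. 2006. \textit{Non-negative Matrices and Markov Chains}. New York: Springer.

\bibitem{Wu2004}
Wu, W. B., and X. Shao. 2004. Limit theorems for iterated random functions. \textit{Journal of Applied Probability} 41(2):425-436.

\bibitem{Zhang2020}
Zhang, Q., D. Wang, and X. Fan. 2020. A negative binomial thinning-based bivariate INAR(1) process. \textit{Statistica Neerlandica} 74(4):517-537.

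\bibitem{Zheng2007}
Zheng, H., I. V. Basawa, and S. Datta. 2007. First-order random coefficient integer-valued autoregressive processes. \textit{Journal of Statistical Planning and Inference} 137(1):212-229.

\end{thebibliography}
\end{document}
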